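# The Price of Linear Reweighting for Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a function under a target distribution is usually estimated by a weighted sum of observed labels. For Lipschitz functions and a fixed sample, classical results show that such linear estimators are essentially minimax. In this paper, we study what remains of this guarantee when the sample is random. For a known sampling design on a metric space with $n$ points, weights computed by a semidefinite program have mean squared error within a factor $15\ln n$ of the best estimator. We prove that this order is tight, even for the population mean of $n$ equally spaced points on a line. We then let the learner choose its sample. On every finite metric space, a nonadaptive linear rule with $O(m)$ labels is within a factor $O(\log^2 m)$ of every adaptive nonlinear algorithm with $m$ labels. A factor of order $\sqrt{\log m}$ is unavoidable, even against an estimator that only sees independent uniform samples.

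## 1 Introduction

Many learning problems require the mean of a function under one distribution, while the labels were collected under another. Examples include evaluating a predictor under covariate shift, estimating a treatment effect by matching, and correcting a biased survey. The usual solution is to average the observed labels, with weights that depend only on the locations of the sample. Transfer to the unobserved points is often justified by a Lipschitz condition, which says that nearby points have similar labels.

When the sample locations are fixed, the restriction to weighted sums is harmless. Linear estimators are exactly minimax without noise [Smolyak, 1965; Bakhvalov, 1971] and lose a factor of at most $1.25$ under Gaussian noise [Donoho, 1994]. These theorems do not cover the risk averaged over a random sample. Applying them to each realization lets the adversary choose a new function after seeing the sample, which discards the benefit of randomization.

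This leaves two questions. How much can linearity cost when the sampling design is *given*? Chen, Valiant and Valiant [2020] raised this question for bounded labels and conjectured a constant answer in that case. And how much can linearity and nonadaptivity cost when the design is *chosen*? This is the Lipschitz case of the adaption problem for randomized integration [Novak, 1996]. To our knowledge, neither question has been answered for Lipschitz functions on general metric spaces.

We settle the first question up to universal constants. The largest possible loss on $n$ points is $\Theta(\log n)$, and it already occurs in one dimension with the population mean as the target. For the second question, we prove that the largest loss is polylogarithmic in the number of labels, whatever the size or dimension of the space, if the linear rule may use a constant factor more labels. Here we do not determine the exponent of the logarithm, but we place it between $1/2$ and $2$.

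## 2 Related Work

**Linear estimation under a given design.** We use the model of Chen, Valiant and Valiant [2020], where the labels are worst-case and the sample is drawn from a known distribution. For bounded labels, they approximate the best linear estimator within $\pi/2$ by semidefinite programming, and they find a design on which nonlinearity gains a factor $1.004$. Brown-Cohen [2021] gives faster algorithms. Their conjecture concerns the bounded class, so our separation does not contradict it. Near-optimality of linear estimators is also known for intersections of ellipsoids under a fixed design [Juditsky and Nemirovski, 2018] and for one ellipsoid under a random design [Pathak *et al.*, 2024]. Theorem 1 follows the strategy of these two papers, which is to build a Gaussian prior from a dual solution. Our main contribution to this question is the matching lower bound.

**Randomized integration of Lipschitz functions.** Bakhvalov [1959] found the optimal rate on a cube of fixed dimension. Creutzig *et al.* [2009] treat Banach spaces, with an upper bound in terms of quantization errors and a lower bound in terms of their successive differences. These two quantities can be far apart. Das and Kempe [2010] study general metric spaces with a single sample. For general symmetric convex classes, adaptivity can gain a power of the sample size [Heinrich, 2024]. Theorem 3 excludes this for every Lipschitz class, up to a constant factor in the budget.

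**Partitions and influences.** The proof of Theorem 3 uses a variant of the facility location radii of Mettu and Plaxton [2003] and the exponential shifts of Miller *et al.* [2013]. It turns many weakly correlated functions into many disjointly supported ones, as higher-order Cheeger inequalities do [Lee *et al.*, 2014]. The proof of Theorem 4 uses the junta argument of Friedgut [1998], which Austin [2016] applied to $\ell_\infty$-Lipschitz functions. It also uses the rank argument of Welch [1974]; see Vybíral [2020] for related lower bounds in quadrature.

## 3 Preliminaries

Let $(\mathcal X,\rho)$ be a metric space with $n\ge2$ points, and let
$$\mathcal F=\{f:\mathcal X\to\mathbb R:\ |f(i)-f(j)|\le\rho(i,j)\ \text{ for all } i,j\}.$$

A *design* $P$ is a known distribution on a finite set of outcomes $\omega$. Each outcome specifies a nonempty sample $A_\omega\subseteq\mathcal X$ and a target probability vector $b_\omega$. The learner sees $\omega$ and the labels
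$$y_i=f(i)+\sigma\xi_i,\qquad i\in A_\omega,$$
where the $\xi_i$ are independent standard Gaussians and $\sigma\ge0$ is known. It must estimate $\langle b_\omega,f\rangle$. The risk of an estimator $\hat\theta$ is
$$\sup_{f\in\mathcal F}\ \mathbb E\big(\hat\theta(\omega,y)-\langle b_\omega,f\rangle\big)^2 .$$
By Jensen's inequality, internal randomization of $\hat\theta$ does not help.

An estimator is *linear* if it equals $\sum_{i\in A_\omega}a_\omega(i)y_i$. The weights may be negative and may depend arbitrarily on $\omega$. We extend them by zero outside $A_\omega$.

## 4 Risk Measures

**Given design.** We write $R(P)$ for the infimum of the risk over all estimators, and $L(P)$ for the infimum over linear ones. The price of linearity is $L(P)/R(P)$.

**Chosen design.** Fix a target distribution $\mu$ and take $\sigma=0$. We write $L^*(m)$ for the infimum of $L(P)$ over designs with $b_\omega=\mu$ and $|A_\omega|\le m$. We write $R^*(m)$ for the infimum of the risk over all randomized algorithms that query at most $m$ labels. Such an algorithm may choose each query from the earlier answers and may combine the answers in any way.

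## 5 Theoretical Guarantees

We begin with a given design. For coefficients $w_{ij}\ge0$ and weights $a=(a_\omega)$, define
$$\mathcal L(w)=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad Q(a)=\mathbb E\,(a_\omega-b_\omega)(a_\omega-b_\omega)^\top .$$
Call $(a,w)$ *feasible* if each $a_\omega$ is supported on $A_\omega$ and sums to one, and $Q(a)\preceq\mathcal L(w)$. Let
$$S(P)=\inf_{(a,w)\text{ feasible}}\ \underbrace{\sum_{i<j}w_{ij}\,\rho(i,j)^2}_{\text{Sample–target discrepancy}}+\underbrace{\sigma^2\,\mathbb E\|a_\omega\|_2^2}_{\text{Weight regularization}}.\tag{1}$$

**Theorem 1.** *For every metric space with $n\ge2$ points, every design $P$ and every $\sigma\ge0$,*
$$R(P)\le L(P)\le S(P)\le 15\ln n\cdot R(P).$$

The terms of (1) have the following roles.

- The coefficients $w$ form a similarity graph on $\mathcal X$, which is optimized together with the weights. If the design has a single outcome, the optimized first term is the squared Wasserstein distance $W_1(a,b)^2$. For a random design it can be much smaller than $\mathbb E\,W_1(a_\omega,b_\omega)^2$.
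- The second term is the variance due to label noise. It favors spreading the weight over many labels.

The logarithm is a real loss of linear estimators, even in the simplest geometry.

**Theorem 2.** *There are universal constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$. Let $\mathcal X=\{1,\dots,n\}$, $\rho(i,j)=|i-j|$ and $\sigma=0$. There is a design $P$, with every $b_\omega$ uniform on $\mathcal X$, such that*
$$L(P)\ge c\ln n\cdot R(P)>0 .$$

When the learner chooses its sample, the dependence on $n$ disappears.

**Theorem 3.** *There is a universal constant $C$ such that, for every finite metric space, every target $\mu$ and every $m\ge1$,*
$$L^*(480\,m)\le C\ln^2(2m)\cdot R^*(m).$$

No constant factor is possible in Theorem 3, whichever constant replaces $480$.

**Theorem 4.** *There is a universal constant $C$ such that the following holds for all large $m$. Let $d=m^2$, and let $\mathcal X$ be the grid of mesh $2\pi/m$ in the torus $(\mathbb R/2\pi\mathbb Z)^d$, with the $\ell_\infty$ metric and the uniform target. Then*
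$$L^*(\ell)\ge\frac1{16\,\ell}\quad\text{for all }\ell\le d/2,\qquad\text{while}\qquad R^*(m)\le\frac{C}{m\sqrt{\ln m}} .$$
*The second bound is attained with $m$ independent uniform samples.*

**Remark.** Convexity and symmetry alone do not give Theorem 1. Consider the functions that equal a constant plus a vector $g$ with $\|g\|_1\le1$, and estimate the population mean from three independent uniform points. Linear weights must sum to one, so averaging over $g=e_1,\dots,e_n$ gives risk at least $(1/3-1/n)/n$. On the other hand, $\mathrm{med}(x,y,z)^2\le|xy|+|yz|+|xz|$, so the median has risk at most $8/n^2$. The price of linearity for this class is therefore $\Omega(n)$.

## 6 Linear and Nonlinear Estimators

We now describe the two estimators compared in Theorems 1 and 2, and the design that separates them.

### 6.1 Computing the linear weights

Let $Z$ be the matrix with columns $\sqrt{P(\omega)}\,(a_\omega-b_\omega)$. The constraint $Q(a)\preceq\mathcal L(w)$ is equivalent to
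$$\begin{pmatrix}\mathcal L(w)&Z\\ Z^\top&I\end{pmatrix}\succeq0 .$$
Hence (1) is a semidefinite program of size polynomial in $n$ and the number of outcomes.

### 6.2 A hard design on the line

The design hides the same positions in almost all of many blocks. It reveals these positions in a few other blocks, but only up to an unknown offset.

Let $k$ be the largest even integer with $4k^{19}\le n$, and set
$$M=k^2,\quad \Delta=k^4,\quad W=2\Delta+6M\le4k^4,\quad q=k^8,\quad N=k^{15}.$$
Cut the first $NW$ points into $N$ blocks of $W$ consecutive points. Any remaining points are always observed.

Number the positions in each block from $1$ to $W$. The $3M$ positions $\Delta+2,\Delta+4,\dots,\Delta+6M$ are called *probes*, and we label them $p_{s,v}$ with $s\in[3]$ and $v\in[M]$. Fix the sign vectors $\chi_1,\dots,\chi_k\in\{\pm1\}^M$ of Lemma 3 below, each of which sums to zero.

The design makes two independent choices.

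- It draws $j_1,j_2,j_3$ independently and uniformly from $[k]$. The probe $p_{s,v}$ is *dark* if $\chi_{j_s}(v)=-1$. No other position is dark.
- From each of $q$ fixed groups of $N/q$ blocks, it draws one *special* block, uniformly and independently. The other blocks are *ordinary*.

In an ordinary block, everything is observed except the dark probes. In a special block, only the first position and the dark probes are observed.

### 6.3 Recovering the offset

Let $u_B(p)$ be the value of $f$ at position $p$ of block $B$, minus its value at position $1$ of that block. Write $\bar u$, $u^{\rm o}$ and $u^*$ for the averages of $u_B$ over all blocks, the ordinary blocks and the special blocks. With $\lambda=\frac12\ln k$, define for $Y\in\mathbb R^M$
$$T_j(Y)=\frac1\lambda\ln\frac{\sum_{v:\chi_j(v)=-1}e^{\lambda Y(v)}}{\sum_{v:\chi_j(v)=1}e^{\lambda Y(v)}} .$$
This statistic compares soft maxima of the two halves of $Y$. We will see that a bounded vector moves it much less, for most $j$, than it can move a difference of means.

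> **Algorithm 1: Nonlinear estimator on the line**
>
> 1. For each probe $p=p_{s,v}$, set $Y_s(v)=u^*(p)-u^{\rm o}(p-1)$ if $p$ is dark, and $Y_s(v)=u^{\rm o}(p)-u^{\rm o}(p-1)$ otherwise.
> 2. Let $\hat t$ be the median of $T_{j_1}(Y_1)$, $T_{j_2}(Y_2)$ and $T_{j_3}(Y_3)$.
> 3. Set $\hat u(p)=u^*(p)-\hat t$ at dark positions, and $\hat u(p)=u^{\rm o}(p)$ at all other positions.
> 4. Return
> $$\frac1n\Big[\sum_{i>NW}f(i)+W\sum_Bf(\text{first point of }B)+N\sum_{p=1}^W\hat u(p)\Big].$$

Every quantity used by the algorithm is observed. With $\bar u$ in place of $\hat u$, the last line would be exactly the population mean.

## 7 Conclusion

We compared linear reweighting with arbitrary estimators of the mean of a Lipschitz function. Under a given random design, the worst-case price of linearity is $\Theta(\log n)$, and it is attained on the line. Under a chosen design, linearity and nonadaptivity together cost at most $O(\log^2m)$ after constant oversampling, and can cost $\Omega(\sqrt{\log m})$. The exact exponent in this second result remains open.

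---

## Proof of Theorem 1

**Theorem.** $R(P)\le L(P)\le S(P)\le15\ln n\cdot R(P)$.

### Theoretical tools

We use the following case of the minimax theorem of Sion [1958]. If a continuous function is convex in one variable and concave in the other, both domains are convex, and one of them is compact, then the infimum and the supremum can be exchanged.

Let $\mathcal S$ be the compact convex set of matrices $\Sigma\succeq0$ with $\Sigma\mathbf 1=0$ and $\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}\le\rho(i,j)^2$ for all $i,j$. Define
$$s_\omega(\Sigma)=\min_a\ (a-b_\omega)^\top\Sigma(a-b_\omega)+\sigma^2\|a\|_2^2,$$
where $a$ is supported on $A_\omega$ and sums to one. A nonnegative quadratic attains its infimum on an affine space, so the minimum exists.

**Lemma 1.** $S(P)=\sup_{\Sigma\in\mathcal S}\mathbb E\,s_\omega(\Sigma)$.

*Proof.* Fix weights $a$ that sum to one. Both $Q(a)$ and $\mathcal L(w)$ annihilate $\mathbf 1$, so we work on $\mathbf 1^\perp$. There, a small multiple of the identity is strictly feasible for $\mathcal S$. Semidefinite duality gives
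$$\min\Big\{\sum_{i<j} w_{ij}\rho(i,j)^2:\ w\ge0,\ Q(a)\preceq\mathcal L(w)\Big\}=\max_{\Sigma\in\mathcal S}\operatorname{tr}(Q(a)\Sigma).$$
Add $\sigma^2\mathbb E\|a_\omega\|_2^2$, and exchange the infimum over $a$ with the maximum over $\Sigma$. The infimum then separates over $\omega$. ∎

**Lemma 2.** *Let $G$ be a standard Gaussian vector and let $z\ne0$. Suppose that a measurable function $e$ satisfies $e(g+tz)=e(g)+t\beta$ for all $g$ and $t$. Then every event $E$ of probability at least $7/8$ satisfies*
$$\mathbb E[e(G)^2\mid E]\ge0.4\,\beta^2/\|z\|_2^2 .$$

*Proof.* Assume $\beta\neq0$ and put $\kappa^2=\beta^2/\|z\|_2^2$. Given the component of $G$ orthogonal to $z$, the variable $e(G)$ is Gaussian with variance $\kappa^2$. Its density is therefore at most $(2\pi\kappa^2)^{-1/2}$, and its density given $E$ is at most $h=\frac87(2\pi\kappa^2)^{-1/2}$. Among densities bounded by $h$, the centered uniform density has the least second moment. This moment is $1/(12h^2)=\frac{49}{64}\cdot\frac\pi6\kappa^2\ge0.4\,\kappa^2$. ∎

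### Main argument

**Step 1: Upper bound.** For feasible $(a,w)$ and $f\in\mathcal F$, the mean squared error is $f^\top Q(a)f+\sigma^2\mathbb E\|a_\omega\|_2^2$. Moreover,
$$f^\top Q(a)f\le\sum_{i<j} w_{ij}(f(i)-f(j))^2\le\sum_{i<j} w_{ij}\rho(i,j)^2.$$
Hence $R(P)\le L(P)\le S(P)$.

**Step 2: A prior.** Write $\Sigma\in\mathcal S$ as the Gram matrix of $v_1,\dots,v_n\in\mathbb R^n$, so that $\|v_i-v_j\|_2\le\rho(i,j)$. Let $G=(\gamma_0,\gamma,\xi)$ be standard Gaussian in $\mathbb R\times\mathbb R^n\times\mathbb R^n$, where $\xi$ is the label noise. For $\tau>0$ and $K=\sqrt{6\ln n}\geq 1$, put
$$f_G(i)=(\tau\gamma_0+\langle\gamma,v_i\rangle)/K.$$
The event $E=\{f_G\in\mathcal F\}$ depends only on $\gamma$. It fails with probability at most $\binom n2e^{-K^2/2}\le1/8$. Our prior is the law of $f_G$ given $E$.

**Step 3: An invisible direction.** Fix $\omega$, let $a$ attain $s=s_\omega(\Sigma)$, and put $u=\sum_i(b_\omega(i)-a(i))v_i$. The first-order conditions give a number $\alpha$ such that
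$$\alpha+\langle u,v_i\rangle=\sigma^2a(i)\qquad\text{for all } i\in A_\omega .$$
Since $b_\omega-a$ sums to zero,
$$\sum_ib_\omega(i)\big(\alpha+\langle u,v_i\rangle\big)=\|u\|_2^2+\sigma^2\|a\|_2^2=s .$$
Let $z=(\alpha/\tau,\,u,\,-\sigma a/K)$. Adding $tz$ to $G$ leaves every observed label unchanged and increases the target by $ts/K$. Also, $\|z\|_2^2\le s+\alpha^2/\tau^2$.

**Step 4: Lower bound.** If $s>0$, apply Lemma 2 to the error of an arbitrary estimator. Its Bayes risk on outcome $\omega$ is at least
$$\frac{0.4\,s^2}{K^2(s+\alpha^2/\tau^2)}.$$
Average over $\omega$ and let $\tau\to\infty$. This gives $R(P)\ge\mathbb E\,s_\omega(\Sigma)/(15\ln n)$, and Lemma 1 completes the proof. ∎

## Proof of Theorem 2

**Theorem.** *For large $n$, the design of Section 6.2 satisfies $L(P)\ge c\ln n\cdot R(P)>0$.*

### Theoretical tools

**Lemma 3.** *Let $k$ be even, $M=k^2$ and $\Gamma=4\ln k+6$. There are $\chi_1,\dots,\chi_k\in\{\pm1\}^M$, each summing to zero, such that*
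$$\sum_{j=1}^k\langle\nu,\chi_j\rangle^2\le\Gamma$$
*for every probability vector $\nu$ with $\|\nu\|_\infty\le1/k$.*

*Proof.* Draw the $\chi_j$ independently and uniformly among the sign vectors that sum to zero. For $I\subseteq[M]$ of size $k$, let $Z_{I,j}=\sum_{v\in I}\chi_j(v)$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement [Hoeffding, 1963, Theorem 4]. Thus $\mathbb Ee^{tZ_{I,j}}\le e^{kt^2/2}$. Integrating over $t\sim\mathcal N(0,1/(2k))$ gives $\mathbb E\exp(Z_{I,j}^2/4k)\le\sqrt2$. Therefore
$$\mathbb E\sum_{|I|=k}\exp\Big(\frac1{4k}\sum_jZ_{I,j}^2\Big)\le(ek)^k\,2^{k/2}.$$
For some realization, it follows that $\sum_jZ_{I,j}^2\le k^2\Gamma$ for every $I$. This is the claim for the vectors $\nu=\mathbf 1_I/k$. They are the extreme points of the admissible set, so convexity gives the general case. ∎

**Lemma 4.** *Fix $H_1,H_2,H_3\in[-1,1]^M$, and let $j_1,j_2,j_3$ be independent and uniform on $[k]$. Let $V$ be the median of the three numbers $T_{j_s}(H_s)$. Then $\mathbb EV^2=O(1/(k\ln k))$, with a universal constant.*

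*Proof.* The definition of $T_j$ gives
$$T_j(0)=0,\qquad|T_j(Y)-T_j(Y')|\le2\|Y-Y'\|_\infty,\qquad T_j(Y+t\mathbf 1_{\{\chi_j=-1\}})=T_j(Y)+t.\tag{2}$$
In particular, $|V|\le2$.

For $H\in[-1,1]^M$, let $\nu$ be the probability vector proportional to $e^{\lambda H}$. Then $\|\nu\|_\infty\le e^{2\lambda}/M=1/k$. With $\beta_j=\langle\nu,\chi_j\rangle$, we have
$$T_j(H)=\frac1\lambda\ln\frac{1-\beta_j}{1+\beta_j},\qquad\sum_j\beta_j^2\le\Gamma .$$
Call $j$ *good* for $H$ if $|\beta_j|\le1/2$. A good index satisfies $|T_j(H)|\le3|\beta_j|/\lambda$, and at most $4\Gamma$ indices are not good.

The median of three numbers lies between any two of them. So if $j_s$ is good for $H_s$ for at least two values of $s$, then $V^2$ is at most the sum of $T_{j_s}(H_s)^2$ over these values. The other case has probability at most $3(4\Gamma/k)^2$. Hence
$$\mathbb EV^2\le\frac{27\,\Gamma}{\lambda^2k}+\frac{192\,\Gamma^2}{k^2}=O\Big(\frac1{k\ln k}\Big).\qquad∎$$

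### Main argument

We rescale the target to $\theta(f)=\frac1{NM}\sum_if(i)$. This multiplies $L(P)$ and $R(P)$ by the same factor.

**Step 1: A linear estimator must use the dark probes.** Consider a linear estimator with risk $\mathcal E$. Let $\alpha^{(s)}$ be its total weight on the dark probes $p_{s,\cdot}$ of the special blocks, and let $\alpha=\alpha^{(1)}+\alpha^{(2)}+\alpha^{(3)}$.

Let $f_{s,j}$ be the indicator of the probes $p_{s,v}$ with $\chi_j(v)=-1$, in all blocks. Then $f_{s,j}\in\mathcal F$ and $\theta(f_{s,j})=1/2$. When $j_s=j$, the estimate equals $\alpha^{(s)}$. Thus
$$\mathbb E\big[\mathbf 1\{j_s=j\}(\alpha^{(s)}-\tfrac12)^2\big]\le\mathcal E .$$
Sum over $j$, and then apply the triangle inequality over $s$. We obtain
$$\|\alpha-\tfrac32\|_{L^2(P)}\le3\sqrt{k\mathcal E}.\tag{3}$$

**Step 2: Using them exposes it to offsets.** For a block $B$, let $g_B$ equal $\min(\Delta,\,p-1,\,W-p)$ at position $p$ of $B$, and zero outside $B$. It equals $\Delta$ on the probes and vanishes at both ends of the block. Hence $\sum_B\varepsilon_Bg_B\in\mathcal F$ for all signs $\varepsilon_B$. Moreover, $0\le\theta(g_B)\le\Delta W/(NM)$.

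Let $\alpha_B$ be the weight on the dark probes of a special block $B$. Averaging the squared error over independent uniform signs, and dropping the ordinary blocks, gives
$$\mathbb E\sum_{B\text{ special}}\big(\Delta\alpha_B-\theta(g_B)\big)^2\le\mathcal E.$$
There are $q=\Delta^2$ special blocks and $\alpha=\sum_B\alpha_B$. By the Cauchy–Schwarz inequality,
$$\|\alpha\|_{L^2(P)}\le\frac{\sqrt{q\mathcal E}}\Delta+\frac{qW}{NM}\le\sqrt{\mathcal E}+\frac12 .$$
Together with (3), this gives $1\le4\sqrt{k\mathcal E}$. So every linear estimator has risk at least $1/(16k)$.

**Step 3: What Algorithm 1 observes.** Fix $f\in\mathcal F$ and put
$$H_s(v)=\bar u(p_{s,v})-\bar u(p_{s,v}-1),\qquad t=u^*(\Delta+1)-\bar u(\Delta+1).$$
The vectors $H_s$ lie in $[-1,1]^M$ and do not depend on $\omega$. The number $t$ is the unknown offset.

Since $|u_B|\le W$ and a fraction $q/N$ of the blocks are special,
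$$\zeta_1:=\|u^{\rm o}-\bar u\|_\infty\le2Wq/N\le8k^{-3}.$$

For a probe $p$, the quantity $u^*(p)-u^*(\Delta+1)$ is an average of $q$ independent variables bounded by $6M$ in absolute value. Its expectation is $\bar u(p)-\bar u(\Delta+1)$. Summing the variances over the $3M$ probes, we find that
$$\zeta_2:=\max_{p\text{ probe}}|u^*(p)-\bar u(p)-t|\qquad\text{satisfies}\qquad\mathbb E\zeta_2^2\le\frac{108M^3}q=\frac{108}{k^2}.$$
By these definitions,
$$\big\|Y_s-H_s-t\mathbf 1_{\{\chi_{j_s}=-1\}}\big\|_\infty\le2\zeta_1+\zeta_2.$$

**Step 4: The risk of Algorithm 1.** By (2), we have $|\hat t-t|\le|V|+4\zeta_1+2\zeta_2$, with $V$ as in Lemma 4. There are $3M/2$ dark positions, so the rescaled error is
$$\frac1M\Big|\sum_{p=1}^W(\hat u(p)-\bar u(p))\Big|\le\frac32\big(|\hat t-t|+\zeta_2\big)+\frac{W\zeta_1}M .$$
The last term is at most $32/k$. By Lemma 4 and Step 3, the risk is $O(1/(k\ln k))$.

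Comparing with Step 2 gives $L(P)\ge c'\ln k\cdot R(P)$ for a universal $c'>0$, and $\ln k\ge(\ln n)/20$ for large $n$. Finally, $L(P)>0$ implies $R(P)>0$ by Theorem 1. ∎

## Proof of Theorem 3

**Theorem.** $L^*(480\,m)\le C\ln^2(2m)\cdot R^*(m)$.

### Theoretical tools

Let $\nu$ be a finitely supported distribution on $\mathcal F$. It defines the pseudometric
$$D(x,y)=\big(\mathbb E_{f\sim\nu}(f(x)-f(y))^2\big)^{1/2}\le\rho(x,y).$$
Write $B(x,r)$ for closed $D$-balls. For $z>0$, define
$$r_z(x)=\min\{r>0:\ r\,\mu(B(x,r))\ge z\}.$$
The minimum exists by right-continuity, and $r_z(x)\ge z$. Since $B(x,r)\subseteq B(y,r+D(x,y))$, the function $r_z$ is $1$-Lipschitz for $D$, and hence for $\rho$. Letting $r$ increase to $r_z(x)$ also gives
$$\mu\{y:\ D(x,y)<r_z(x)\}\le z/r_z(x).\tag{4}$$

In the next two lemmas, we write $r=r_z$ and assume that $\int r\,d\mu=Nz$ for some $N\ge1$.

**Lemma 5.** *There is a set $\mathcal C$ of at most $2N$ centers such that $D(x,\mathcal C)\le4r(x)$ for all $x\in\operatorname{supp}\mu$.*

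*Proof.* Process $\operatorname{supp}\mu$ in nondecreasing order of $r$. Make $x$ a center if its distance to every earlier center exceeds $4r(x)$. The covering property holds by construction, and the balls $B(c,r(c))$, $c\in\mathcal C$, are disjoint.

Suppose that some $y\in\operatorname{supp}\mu\cap B(c,r(c))$ had $r(y)<r(c)/2$. Then $y$ was processed before $c$, so an earlier center lies within $4r(y)<2r(c)$ of $y$. That center is within $3r(c)$ of $c$, which is impossible.

Each ball therefore contributes at least $\frac12r(c)\,\mu(B(c,r(c)))\ge z/2$ to $\int r\,d\mu$. Hence $|\mathcal C|\le2N$. ∎

**Lemma 6.** *Let $\Lambda=\ln(20N)$ and $\eta=1/(2000\Lambda)$. There is a random partition $\Pi$ of $\mathcal X$ such that, for each $x\in\operatorname{supp}\mu$, the cell $\Pi(x)$ has both of the following properties with probability at least $1/2$:*

1. *it contains every $y$ with $\rho(x,y)\le\eta\,r(x)$;*
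2. *$r(x)\,\mu(\Pi(x))\le20z$.*

*Proof.* We build $\Pi$ in three stages, each using fresh randomness.

*Scales.* Draw $U$ uniformly from $[0,1]$ and put $h(x)=2^{\lfloor\log_2r(x)+U\rfloor-U}$. Then $r(x)/2<h(x)\le r(x)$.

*Centers.* Draw independent standard exponentials $E_c$ for $c\in\mathcal C$. Let $\kappa(x)$ be the center that minimizes the score $D(x,c)-h(x)E_c/\Lambda$, with ties broken in a fixed order.

*Cuts.* For each value $(h,c)$ taken by $(h(x),\kappa(x))$, draw a Poisson process of pairs $(f,t)\in\operatorname{supp}\nu\times\mathbb R$ with intensity
$$\frac{4\Lambda}{h^2}\,|t|\,dt\,\nu(df).$$
Two points share a cell if they have the same pair $(h,c)$ and, for every $(f,t)$ in the corresponding process, the same value of $\mathbf 1\{f(\cdot)-f(c)>t\}$.

Fix $x\in\operatorname{supp}\mu$ and put $\delta=\eta\,r(x)$. We bound the probabilities of five bad events.

(a) *The scale is not constant on the $\rho$-ball of radius $\delta$ around $x$.* On this ball, $\log_2r$ ranges in an interval of length at most $\log_2\frac{1+\eta}{1-\eta}\le4\eta$. So the probability is at most $0.002$.

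(b) *The best score at $x$ wins by a margin of at most $2\delta$.* For every real $a$ and every $s\ge0$, we have $\Pr(E_c>a+s)\ge e^{-s}\Pr(E_c>a)$. Condition on $U$ and on all exponentials except $E_c$. The probability that $c$ wins by more than $2\delta$ is then at least $e^{-2\delta\Lambda/h(x)}$ times the probability that it wins. Averaging and summing over $c$, the bad event has probability at most $4\eta\Lambda=0.002$.

(c) *Some $E_c$ exceeds $\Lambda$.* This has probability at most $2Ne^{-\Lambda}=0.1$. Outside this event,
$$D(x,\kappa(x))\le D(x,\mathcal C)+h(x)\le5r(x).$$

(d) *Event (c) does not occur, but the process of $x$ contains a pair with $|t-(f(x)-f(\kappa(x)))|\le\delta$.* Given the first two stages, the expected number of such pairs is at most
$$\frac{4\Lambda}{h(x)^2}\cdot2\delta\,\big(D(x,\kappa(x))+\delta\big)\le\frac{16\Lambda}{r(x)^2}\cdot2\eta\,r(x)\cdot6r(x)=0.096 .$$

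Each $D(\cdot,c)$ and each $f\in\operatorname{supp}\nu$ is $1$-Lipschitz for $\rho$. So property 1 holds outside the events (a)–(d).

(e) *Property 2 fails.* The integral of $|t|$ over any interval of length $l$ is at least $l^2/4$. Suppose that $y$ has the same pair $(h,c)$ as $x$ and that $D(x,y)\ge r(x)$. The cuts separating $x$ from $y$ then have total intensity at least $\Lambda D(x,y)^2/h^2\ge\Lambda$. So the two points share a cell with conditional probability at most $e^{-\Lambda}$.

Every point with the same scale as $x$ has $r(y)>r(x)/2$. By Markov's inequality, such points have total mass at most $2Nz/r(x)$. With (4), we get
$$\mathbb E\,\mu(\Pi(x))\le\frac z{r(x)}+e^{-\Lambda}\frac{2Nz}{r(x)}\le\frac{2z}{r(x)}.$$
Hence (e) has probability at most $0.1$.

The five bounds sum to $0.3$. ∎

### Main argument

**Step 1: Reduction to a prior.** Call a vector $a$ a *rule* if it sums to one and has at most $480m$ nonzero entries. The error of a rule is unchanged when a constant is added to $f$. So we may fix a point $x_0$ and restrict $\mathcal F$ to its compact subset with $f(x_0)=0$.

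Apply the minimax theorem to the trace pairing between the convex hull of the matrices $(a-\mu)(a-\mu)^\top$ and the compact convex hull of the matrices $ff^\top$. Every element of the first hull is realized by a design with linear weights. Hence
$$L^*(480m)\le\sup_\nu\ \inf_{a}\ \mathbb E_{f\sim\nu}\langle a-\mu,f\rangle^2,\tag{5}$$
where $\nu$ is finitely supported on $\mathcal F$ and $a$ is a rule. Fix such a $\nu$ and put $N=160m$.

**Step 2: Choosing $z$.** Points at $D$-distance zero have equal labels for all $f\in\operatorname{supp}\nu$. If $\operatorname{supp}\mu$ has at most $N$ classes under this relation, one node per class gives a rule with zero error.

Otherwise, consider $z^{-1}\int r_z\,d\mu$. It equals the number of classes for small $z$ and equals $1$ for large $z$. It is continuous, because $r_z\le r_{z'}\le(z'/z)\,r_z$ for $z\le z'$. So we can choose $z$ with $\int r_z\,d\mu=Nz$.

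**Step 3: A good rule.** Let $c(x)$ be a nearest center from Lemma 5, and put
$$\beta=\int D(x,c(x))\,d\mu(x)\le4Nz .$$
Draw $X_1,\dots,X_N$ independently with probabilities $\mu(x)D(x,c(x))/\beta$. Consider the estimate
$$\int f(c(x))\,d\mu(x)+\frac\beta N\sum_{i=1}^N\frac{f(X_i)-f(c(X_i))}{D(X_i,c(X_i))},$$
omitting the second term if $\beta=0$. It uses at most $3N=480m$ nodes, and its weights sum to one.

The estimate is unbiased for every $f\in\operatorname{supp}\nu$. By the definition of $D$, its variance averaged over $\nu$ is at most $\beta^2/N$. Some realization is therefore a rule with
$$\mathbb E_{f\sim\nu}\langle a-\mu,f\rangle^2\le16Nz^2=2560\,mz^2.\tag{6}$$

**Step 4: Disjoint bumps.** Call $x\in\operatorname{supp}\mu$ *good* if it has both properties of Lemma 6. By averaging, some partition satisfies
$$\sum_{x\text{ good}}\mu(x)r(x)\ge Nz/2=80mz.$$
Fix this partition. Let the weight of a cell be the sum of $\mu(x)r(x)$ over its good points. By property 2, each weight is at most $20z$.

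Collect cells greedily, closing a group as soon as its weight reaches $20z$. Each closed group weighs less than $40z$, and the leftover weighs less than $20z$. We thus obtain at least $2m$ disjoint groups $G_1,\dots,G_{2m}$.

Put $\varphi(x)=\frac12\rho(x,\mathcal X\setminus\Pi(x))$. For signs $\varepsilon_1,\dots,\varepsilon_{2m}$, let
$$f_\varepsilon=\sum_{j=1}^{2m}\varepsilon_j\,\varphi\,\mathbf 1_{G_j}.$$
The function $\varphi$ is $\frac12$-Lipschitz within each cell, and $\varphi(x)+\varphi(y)\le\rho(x,y)$ for points in different cells. So $f_\varepsilon\in\mathcal F$. By property 1,
$$\int_{G_j}\varphi\,d\mu\ge\frac\eta2\cdot20z=\frac z{200\Lambda}.$$

**Step 5: The adaptive lower bound.** We conclude as in Bakhvalov [1959]. Draw the signs independently and uniformly. An algorithm with $m$ queries leaves at least $m$ groups unvisited. Given its internal randomness and the answers, the signs of these groups remain independent and uniform. The conditional variance of the target then gives
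$$R^*(m)\ge\frac{mz^2}{(200\Lambda)^2}.$$
So the right side of (6) is at most $2560\cdot200^2\,\ln^2(3200m)\,R^*(m)$. This holds for every $\nu$, and (5) completes the proof. ∎

## Proof of Theorem 4

**Theorem.** *On the $\ell_\infty$ grid with $d=m^2$, we have $L^*(\ell)\ge1/(16\ell)$ for $\ell\le d/2$, while $m$ independent uniform samples allow risk $O(1/(m\sqrt{\ln m}))$.*

### Theoretical tools

Give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ the uniform probability measure, and write $\hat g(\xi)$, $\xi\in\mathbb Z^d$, for Fourier coefficients. We use hypercontractivity of the heat semigroup on the circle, in its tensorized form.

**Lemma 7** [Weissler, 1980]. *Every $g\in L^{3/2}(\mathbb T^d)$ satisfies $\sum_\xi2^{-\|\xi\|_2^2}|\hat g(\xi)|^2\le\|g\|_{3/2}^2$.*

For an integer $r\ge1$, let $\mathcal Z_r=\{\xi\in\mathbb Z^d:\|\xi\|_2^2\le r\}$.

**Lemma 8.** *Let $g:\mathbb T^d\to\mathbb R$ be $1$-Lipschitz for the $\ell_\infty$ metric. There is a set $\Xi\subseteq\mathcal Z_r$ containing $0$, with $|\Xi|\le2^{8r^2}$, such that*
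$$\sum_{\xi\notin\Xi}|\hat g(\xi)|^2\le2/r .$$

*Proof.* Almost everywhere, $\sum_j|\partial_jg|\le1$. Hence $\sum_\xi\|\xi\|_2^2|\hat g(\xi)|^2\le1$, so the frequencies outside $\mathcal Z_r$ contribute at most $1/r$.

Let $I_j=\|\partial_jg\|_1$ and $J=\{j:I_j\ge2^{-6r}\}$. Since $\sum_jI_j\le1$, we have $|J|\le2^{6r}$. Let $\Xi$ consist of the elements of $\mathcal Z_r$ supported on $J$. Each of them is a sum of at most $r$ signed coordinate vectors, so $|\Xi|\le(2|J|+1)^r\le2^{8r^2}$.

By Lemma 7 and $|\partial_jg|\le1$,
$$\sum_{\xi\in\mathcal Z_r,\ \xi_j\ne0}|\hat g(\xi)|^2\le\sum_{\xi\in\mathcal Z_r}|\widehat{\partial_jg}(\xi)|^2\le2^r\|\partial_jg\|_{3/2}^2\le2^rI_j^{4/3}.$$
The sum of these bounds over $j\notin J$ is at most $2^r\cdot2^{-2r}\le1/r$. ∎

### Main argument

**Step 1: Linear rules.** All constants belong to $\mathcal F$, so a linear estimator with finite risk has weights that sum to one almost surely. Fix an outcome, with weights $a(x)$ on at most $\ell$ nodes, and define
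$$Z_{jl}=\sum_xa(x)\,e^{\mathrm i(x_j-x_l)},\qquad j,l\in[d].$$
This matrix is Hermitian, has rank at most $\ell$, and has unit diagonal. Hence $\|Z\|_F^2\ge(\operatorname{tr}Z)^2/\ell=d^2/\ell$.

For $j\ne l$, the functions $\frac12\cos(x_j-x_l)$ and $\frac12\sin(x_j-x_l)$ belong to $\mathcal F$ and have mean zero. The errors on them are $\frac12\operatorname{Re}Z_{jl}$ and $\frac12\operatorname{Im}Z_{jl}$. The average squared error over these functions is therefore at least
$$\frac18\cdot\frac{d^2/\ell-d}{d(d-1)}\ge\frac18\Big(\frac1\ell-\frac1d\Big)\ge\frac1{16\ell}.$$
This holds for every outcome, so $L^*(\ell)\ge1/(16\ell)$.

**Step 2: Passing to the torus.** Fix $f\in\mathcal F$ and condition on the first sample $x^0$. Define $h(t)=f([t])-f(x^0)$, where $[t]$ is the grid point nearest to $t\in\mathbb T^d$. Then $|h|\le\pi$, and the target equals $f(x^0)+\int h$. Perturbing a uniform grid sample uniformly within its cell gives a uniform point of $\mathbb T^d$ at which $h$ is known.

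Extend $f-f(x^0)$ to a $1$-Lipschitz function $g$ on $\mathbb T^d$. Then $\|h-g\|_\infty\le\pi/m$. Put $r=\lfloor\frac14\sqrt{\log_2m}\rfloor$ and $s=2^{8r^2}\le\sqrt m$. Lemma 8 gives a set $\Xi\subseteq\mathcal Z_r$ with $|\Xi|\le s$ and
$$\sum_{\xi\notin\Xi}|\hat h(\xi)|^2\le\frac4r+\frac{2\pi^2}{m^2}.$$

**Step 3: Learning a control variate.** Use $m'=\lfloor(m-1)/2\rfloor$ samples to compute empirical Fourier coefficients $c_\xi$ of $h$ for all $\xi\in\mathcal Z_r$. Let $\delta=\max_{\xi\in\mathcal Z_r}|c_\xi-\hat h(\xi)|$. We have $s\le|\mathcal Z_r|\le(2d+1)^r$. Hoeffding's inequality and a union bound give $\mathbb E\delta^2=O(r\ln m/m)$.

Let $\Xi'$ index the $s$ largest values of $|c_\xi|$, and put
$$p(t)=\operatorname{Re}\sum_{\xi\in\Xi'}c_\xi e^{\mathrm i\langle\xi,t\rangle}.$$
Match each $\xi\in\Xi\setminus\Xi'$ with a distinct $\xi'\in\Xi'\setminus\Xi$. Then $|\hat h(\xi)|\le|\hat h(\xi')|+2\delta$. Taking the real part cannot increase the distance to $h$, so Parseval's identity yields
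$$\|h-p\|_2^2\le s\delta^2+\sum_{\xi\notin\Xi'}|\hat h(\xi)|^2\le9s\delta^2+2\sum_{\xi\notin\Xi}|\hat h(\xi)|^2 .$$
Thus $\mathbb E\|h-p\|_2^2=O(1/\sqrt{\ln m})$.

**Step 4: The estimator.** With $m'$ fresh samples $t^1,\dots,t^{m'}$, return
$$f(x^0)+\int p+\frac1{m'}\sum_{i=1}^{m'}\big(h(t^i)-p(t^i)\big).$$
Given the earlier samples, this estimate is unbiased and has variance at most $\|h-p\|_2^2/m'$. Its risk is therefore $O(1/(m\sqrt{\ln m}))$. ∎
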